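# Convex Cores Are Optimal Under $\ell_0$ Attack for Gaussian Mixtures with Arbitrary Covariance and Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell_0$ adversary may overwrite any $k$ of the $d$ coordinates of an input. Delgosha, Hassani and Pedarsani determined the optimal robust error for two Gaussian classes with diagonal covariance, and left open the cases of correlated coordinates and of more than two classes. We settle both, up to a factor $d^{o(1)}$ in the budget, for every common covariance matrix, arbitrary means and priors, and as many as $\exp(d^{o(1)})$ classes. Although the $\ell_0$ ball is not convex, it is optimal to assign one convex set to each class and to ask into which set the input can be repaired. The matching attack rests on a new coupling theorem: the mean of any $k$-sparse random vector with subgaussian fluctuations can be added to a Gaussian vector by changing $k\,d^{o(1)}$ coordinates. We also show that, for two classes, Gaussian noise is least favorable among subgaussian noises up to the same factor, and that correlations can place the phase transition at any exponent between $1/2$ and $1$.

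## 1 Introduction

The Gaussian mixture is a basic test case for the theory of adversarial robustness. For two classes and perturbations from a symmetric convex set, the adversary moves the means toward each other, and a linear classifier is an optimal response [BCM19].

Sparse attacks do not fit this picture. The convex hull of the $\ell_0$ ball is the whole space, and one corrupted coordinate defeats any nonconstant linear rule. Delgosha, Hassani and Pedarsani [DHP21] introduced the classifier `FilTrun`, which discards vulnerable coordinates and truncates extreme ones. They proved it optimal, up to logarithmic factors in the budget, for two classes with diagonal covariance. Their bounds for other covariances do not match, and they list this gap and the multi-class model as open.

Correlations change the problem for both players. The classifier can check coordinates against one another, as a decoder does. The adversary may then have to change many coordinates at once, in one of exponentially many patterns. *Which changes can be hidden in correlated noise? Can the classifier gain anything from nonconvex checks? What determines the optimal error?*

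**Summary of Contributions.** Our answers involve one set $\mathcal M_k$, which consists of the means of $k$-sparse random vectors with subgaussian fluctuations. Let $\mathcal B(k)$ be the largest ordinary Bayes error obtainable by moving each class mean by an element of $\mathcal M_k$.

- We construct a classifier, `FilRep`, from one convex set per class. With $N$ classes, its robust error is at most $\mathcal B(k')+\varepsilon$, where $k'/k$ is polynomial in $\log N$ and $1/\varepsilon$ (Theorem 1).
- We show that an adversary with budget $k\,d^{o(1)}$ can realize every shift in $\mathcal M_k$ (Theorem 2). This is the main technical result. It has no dependence on the condition number of the covariance or on the length of the shift.
- Hence $\mathcal B$ characterizes the optimal robust error, and restricting to convex sets costs only a subpolynomial factor in the budget (Theorems 3 and 4).
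- If two classes can be reliably separated under Gaussian noise, then at a slightly smaller budget a single classifier separates them under every subgaussian noise (Corollary 2).

These results are information-theoretic. We do not claim that `FilRep` runs in polynomial time.

## 2 Problem Formulation

The label $y\in[N]$ has probabilities $\pi_i>0$, and the input is $x=\mu_y+G\in\mathbb R^d$, where $G\sim\mathcal N(0,\Sigma)$ is independent of $y$. We assume only that $N,d\ge2$ and that $\Sigma$ is positive definite. For a Borel classifier $\mathcal C$ and an integer $k\ge1$, set
$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x':\ \|x'-x\|_0\le k,\ \mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$
Budgets that are not integers are rounded down. The *binary model* is that of [DHP21], with means $\pm\mu$ and equal priors, except that we do not normalize $\mu$.

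Call sets $C_1,\dots,C_N$ *$k$-separated* if points of different sets differ in more than $2k$ coordinates. The *core* of class $i$ is the set of inputs that receive label $i$ under every attack. The cores of any classifier are $k$-separated. Conversely, compact $k$-separated sets lie in the cores of the classifier that returns $i$ when its input is within $k$ coordinates of $C_i$. Therefore $\mathcal L^*(k)\le\mathcal L^{\rm cvx}(k)$, where
$$\mathcal L^{\rm cvx}(k)=\inf\big\{\mathbb P(x\notin C_y):\ C_1,\dots,C_N\text{ compact, convex and $k$-separated}\big\}.$$
Empty sets are allowed.

**Further Related Work.** Adversarial risk is related to optimal transport in [BCM19, PJ20]. The $\sqrt d$ threshold of [DHP21] is extended to i.i.d. non-Gaussian noise in [DHP22]. Hamming couplings of shifted Gaussians appear in estimation under coordinate corruptions [LPRT21, DDKLP25], and [LPRT21] also repairs the data before estimating. We know of no published matching bounds for general $\Sigma$.

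Theorem 2 is related to Talagrand's convexity problem. Hua, Song and Tudose [HST26] solved that problem by writing a small multiple of any subgaussian vector as a sum of three standard Gaussians. An attack involves only two Gaussians, the clean input and the corrupted one, and with two summands the dimension-free statement is false [Tal95, HST26]. Our proof does not use their theorem. In spirit, Theorem 2 resembles the fractional Kahn–Kalai theorem [FKNP21], in that an elementary necessary condition is nearly sufficient.

**Notation.** Throughout, $\langle a,b\rangle=a^T\Sigma^{-1}b$ and $\|a\|^2=\langle a,a\rangle$. In this geometry $G$ is a standard Gaussian. Sparsity always refers to the original coordinates. A random vector $Z$ is *subgaussian* if
$$\mathbb Ee^{\langle\lambda,Z\rangle}\le e^{\|\lambda\|^2/2}\qquad\text{for all }\lambda.$$
We write $\|X\|_{\psi_2}\le s$ if $\mathbb E\exp(\langle e,X\rangle^2/s^2)\le2$ for all unit vectors $e$. This defines a norm, and $\|\mathbb EX\|\le\|X\|_{\psi_2}$. We put $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The standard normal tail is $\bar\Phi$, and $C,C'$ are universal constants that may change between occurrences. Finally, for $u\ge1$,
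$$\omega(u)=\exp\sqrt{\log(20u)\,\log\log(20u)},$$
so that $\omega(u)=u^{o(1)}$ as $u\to\infty$.

## 3 Main Results

Define
$$\mathcal M_k=\{\mathbb EV:\ \|V\|_0\le k\text{ almost surely, and }V-\mathbb EV\text{ is subgaussian}\}.$$
Let $\mathrm{Bayes}(\mu_1',\dots,\mu_N')$ be the optimal error with no adversary when the means are $\mu_i'$, and put
$$\mathcal B(k)=\sup_{m_1,\dots,m_N\in\mathcal M_k}\mathrm{Bayes}(\mu_1-m_1,\dots,\mu_N-m_N).$$
In the binary model let $r(k)=\inf_{m\in\mathcal M_k}\|\mu-m\|$. Since $\mathcal M_k=-\mathcal M_k$ and $\frac12(\mathcal M_k-\mathcal M_k)\subseteq\mathcal M_{2k}$, we have
$$\bar\Phi(r(k))\le\mathcal B(k)\le\bar\Phi(r(2k)).\tag{1}$$

We bound $\mathcal L^*$ from above in Section 3.1 and from below in Section 3.2, and compare the bounds in Section 3.3.

### 3.1 Upper Bound on the Optimal Robust Error: Algorithm and Guarantees

#### 3.1.1 Algorithm Description

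`FilRep` has two modules, which take the place of the two modules of `FilTrun`.

**Filtration** removes from each mean a vulnerable part $m_i$, which need not be aligned with the coordinates. Put $\mu_i'=\mu_i-m_i$. Given offsets $\theta_i$ and a margin $\Delta>0$, let
$$H_i=\Big\{z:\ \theta_i-\tfrac12\|z\|^2\ge\theta_j-\tfrac12\|z+\mu_i'-\mu_j'\|^2+\Delta\ \text{ for all }j\ne i\Big\}.\tag{2}$$
This is a polyhedron. It consists of the noise vectors for which a linear discriminant for the filtered means selects class $i$ with margin $\Delta$.

**Repair** looks for a change of at most $k$ coordinates that brings the noise into a symmetric convex set $K$ of large probability. The following lemma, proved in Appendix A, supplies $K$. It is a version of the minimax argument of Dadush, Garg, Lovett and Nikolov [DGLN19].

**Lemma 1.** *Let $T\subseteq\mathbb R^d$ be closed and $b\ge1$. Suppose that no random vector with values in $T$ has $\psi_2$ norm at most $\sqrt{8b}$. Then there is a compact convex set $K=-K$, disjoint from $T$, such that $\mathbb P(Z\notin K)\le2e^{-b}$ for every subgaussian $Z$.*

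Given a set $F\subseteq[N]$ of retained classes, put $C_i=\mu_i+(K\cap H_i)$ for $i\in F$, and $C_i=\emptyset$ otherwise.

> **Algorithm 1 (`FilRep`).** On input $x'$, find a class $i$ and a point $x\in C_i$ with $\|x-x'\|_0\le k$, and return $i$. If there is no such pair, return $1$.

#### 3.1.2 Upper Bound on the Robust Error of `FilRep`

The next two results are proved in Appendix B.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $\Lambda=\log(2N)/\varepsilon$. The parameters of* `FilRep` *can be chosen so that $m_i\in\mathcal M_{\Lambda^Ck}$ for all $i$, the sets $C_i$ are $k$-separated, and*
$$\mathbb P(x\notin C_y)\le\mathrm{Bayes}(\mu_1',\dots,\mu_N')+\varepsilon.$$
*In particular, $\mathcal L^{\rm cvx}(k)\le\mathcal B(\Lambda^Ck)+\varepsilon$.*

In the proof we group confusable classes into clusters and move each mean as close as possible to the center of its cluster. These moves are approximate projections onto convex sets. Their optimality conditions show that no sparse subgaussian perturbation brings two filtered means appreciably closer. Lemma 1 turns this into separation.

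For two classes the loss in the budget is smaller, and the guarantee extends beyond Gaussian noise.

**Proposition 1.** *In the binary model, let $0<\varepsilon\le1/2$ and $0<r<r(Ck\log(1/\varepsilon))$. There is a compact convex set $C_+$ that contains no $2k$-sparse vector and has the following properties. The sets $C_+$ and $-C_+$ are $k$-separated. Their classifier has robust error at most $\bar\Phi(r)+\varepsilon$, and at most $e^{-r^2/2}+\varepsilon$ if $G$ is replaced by any subgaussian vector.*

**Example 1 (bounded condition number).** Suppose the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, and let $\phi(m)=\sum_j\min(|m_j|,1)$, the sum being over coordinates. Then
$$\{\phi\le k\}\subseteq\mathcal M_{C\kappa k},\qquad \mathcal M_k\subseteq\{\phi\le Ck\sqrt{\log d}\}.$$

For the first inclusion, keep the coordinates with $|m_j|>1$, and split the rest into at most $2k+1$ groups of $\ell_1$ mass at most $1$. Independently in each group, select at most one coordinate, taking $j$ with probability $|m_j|$. Set it to $\operatorname{sgn}m_j$ and the others to zero. By Hoeffding's lemma, an average of $\lceil\kappa\rceil$ independent copies has subgaussian fluctuations.

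For the second, let $V$ witness $m\in\mathcal M_k$. If $|m_j|\ge2$, then $\mathbb P(V_j\ne0)\ge3/4$, so there are at most $4k/3$ such coordinates. The others contribute at most $k\,\mathbb E\max_{|m_j|<2}|V_j|\le k(2+\sqrt{2\log2d})$.

Thus, when $\kappa=d^{o(1)}$, the set $\{\phi\le k\}$ can replace $\mathcal M_k$ at the cost of a factor $d^{o(1)}$ in the budget.

### 3.2 Lower Bound on the Optimal Robust Error: Strategies for the Adversary

Suppose $G$ and $G'$ both have law $\mathcal N(0,\Sigma)$, and $V=G+m-G'$ is always $k$-sparse. Then $(V-m)/2$ is subgaussian by Cauchy–Schwarz, and averaging four independent copies shows that $m\in\mathcal M_{4k}$. This necessary condition is nearly sufficient.

**Theorem 2.** *For every $m\in\mathcal M_k$ and $0<\eta<1$, there is a coupling of $G,G'\sim\mathcal N(0,\Sigma)$ such that, with probability at least $1-\eta$,*
$$\|G+m-G'\|_0\le k\,\omega\big(k\log(2d)/\eta\big)^C.$$

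The proof is in Appendix C. Simply adding a witness $V$ to the input does not work, because in high dimension the variance and higher cumulants of $V$ can be detected. We proceed in three steps.

1. We split the law of $V$ into pieces that satisfy a Poincaré inequality after Gaussian smoothing. The index of the piece carries little information about $V$.
2. Within a piece, we add a linear combination of independent copies and then remove another. The coefficients are chosen so that the higher cumulants cancel. The Poincaré inequality turns this cancellation into a total variation bound, so the net effect is a shift by the mean of the piece.
3. The means of the pieces again have subgaussian fluctuations. Their variance is much smaller, because the index carries little information. We repeat the construction with them.

For class $i$, the adversary uses Theorem 2 to replace $\mu_i+G$ by $\mu_i-m_i+G'$. No classifier beats the Bayes error on the result, and the budget is exceeded with probability at most $\eta$. This proves the following bound.

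**Corollary 1.** $\mathcal L^*\big(k\,\omega(k\log(2d)/\eta)^C\big)\ge\mathcal B(k)-\eta$.

**Example 2 (some loss is necessary).** Take the binary model with $\Sigma=I$ and $\mu=\mathbf 1/\sqrt d$, and let $d=kn$. In each of $k$ blocks of length $n$, set one uniformly random coordinate of $V$ to $\sqrt d/k$ and the rest to zero. Then $\mathbb EV=\mu$.

If $j$ is the position of the largest entry of $g\sim\mathcal N(0,I_n)$, then
$$\mathbb E[g\mid j]=\tfrac n{n-1}\,(\mathbb E\max g)\,(e_j-\mathbf 1/n).$$
By Jensen's inequality, $V-\mu$ is subgaussian once $\sqrt d/k\le\mathbb E\max g$. So $\mathcal B(k)=1/2$ for $k$ of order $\sqrt{d/\log d}$. However, a majority vote on the signs of the coordinates has limiting error $\bar\Phi(\sqrt{2/\pi})<1/4$ against every budget $o(\sqrt d)$. Hence the factor in Theorem 2 cannot be $o(\sqrt{\log d})$, even for $\eta=1/4$.

### 3.3 Optimality of `FilRep` for Arbitrary Covariance

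#### 3.3.1 Comparing the Bounds

**Theorem 3.** *For all $\Sigma$, all means and priors, all $k\ge1$ and all $0<\varepsilon\le1/2$,*
$$\mathcal L^*(k)\le\mathcal L^{\rm cvx}(k)\le\mathcal B(\Lambda^Ck)+\varepsilon\le\mathcal L^*(Qk)+2\varepsilon,$$
*where $\Lambda=\log(2N)/\varepsilon$ and $Q=\big(\Lambda\,\omega(k\log2d)\big)^{C'}$.*

*Proof.* Apply Theorem 1, and then Corollary 1 with budget $\Lambda^Ck$ and $\eta=\varepsilon$. The form of $Q$ follows from $\omega(uv)\le\omega(u)^2v^2$ for $u,v\ge1$. Indeed, $\omega(uv)\le\omega(u)^2$ if $v\le20u$, and $\omega(uv)\le v^2$ otherwise. ∎

**Remark 1.** In the binary model, Proposition 1, Corollary 1 and (1) give a geometric formula. Up to the slack in Theorem 3, the optimal robust accuracy is the largest $\mathcal N(\mu,\Sigma)$-probability of a convex set containing no $2k$-sparse vector, or $1/2$ if that is larger.

**Corollary 2.** *In the binary model, suppose $\mathcal L^*(Qk)\le\varepsilon$, with $Q$ as in Theorem 3. Then a single classifier has robust error at most $C\varepsilon\sqrt{\log(1/\varepsilon)}$ at budget $k$ under every subgaussian noise.*

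*Proof.* Let $r_0=r(Ck\log(1/\varepsilon))$. Corollary 1 and (1) give $\bar\Phi(r_0)\le2\varepsilon$. We may assume $\varepsilon<1/4$, so $r_0>0$. Either $r_0\ge\sqrt{2\log(1/\varepsilon)}$ and $e^{-r_0^2/2}\le\varepsilon$, or
$$e^{-r_0^2/2}\le C(1+r_0)\bar\Phi(r_0)\le C'\varepsilon\sqrt{\log(1/\varepsilon)}.$$
Apply Proposition 1 with $r$ close to $r_0$. ∎

#### 3.3.2 Asymptotic Analysis and Phase Transitions

Consider a sequence of models indexed by $d$. The functions $\alpha\mapsto\mathcal B_d(d^\alpha)$ are nondecreasing and bounded, so they converge pointwise along a subsequence.

**Theorem 4.** *Suppose $\log N_d=d^{o(1)}$ and $\mathcal B_d(d^\alpha)\to\Psi(\alpha)$ for every $\alpha>0$. If $\log_dk_d\to\alpha>0$ and $\Psi$ is continuous at $\alpha$, then*
$$\lim_{d\to\infty}\mathcal L_d^*(k_d)=\lim_{d\to\infty}\mathcal L_d^{\rm cvx}(k_d)=\Psi(\alpha).$$

*Proof.* Fix $\varepsilon$ and $0<\delta<\alpha$. For large $d$, Corollary 1 and Theorem 1 place both errors between $\mathcal B_d(d^{\alpha-\delta})-\varepsilon$ and $\mathcal B_d(d^{\alpha+\delta})+\varepsilon$. Let $d\to\infty$, and then $\delta,\varepsilon\to0$. ∎

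In the binary model with diagonal $\Sigma$ and $\|\mu\|=1$, no transition occurs beyond $\alpha=1/2$ [DHP21]. Correlations remove this barrier.

**Example 3 (random walk noise).** Take the binary model with $\Sigma_{ij}=\min(i,j)$, so that $\|v\|^2=\sum_j(v_j-v_{j-1})^2$ with $v_0=0$. Here subscripts denote coordinates. Let $d=2pn$, where $n$ is a square and $p=d^{\beta+o(1)}$ with $0<\beta<1$. Let $\mu$ consist of $n$ consecutive tents, each rising for $p$ steps and falling for $p$ steps with slope $d^{-1/2}$. The tents are orthogonal with norm $n^{-1/2}$, so $\|\mu\|=1$.

Divide the tents into $\sqrt n$ equal groups. Select one tent at random from each group and multiply it by $\sqrt n$. By Hoeffding's lemma, the sum witnesses $\mu\in\mathcal M_k$ for $k=\sqrt{2pd}$.

For the converse, let $a=\lceil p/\log d\rceil$ and
$$f(v)=a^{-2}\sum_{j=0}^{d-a}(\mu_{j+a}-\mu_j)(v_{j+a}-v_j).$$
Then $|f(v)|\le\|v\|$ and $f(\mu)\ge1-a/p$. Suppose $V$ witnesses $m\in\mathcal M_k$ and $\|m\|\le2$. At most $2k$ terms of $f(V)$ are nonzero, and $\mathbb E\max_j|V_{j+a}-V_j|\le C\sqrt{a\log d}$. Thus $|f(m)|\le Ck\sqrt{\log d/(ad)}$, and $r(k)\to1$ for $k=o(\sqrt{pd}/\log d)$.

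By Theorem 4, the optimal error jumps from $\bar\Phi(1)$ to $1/2$ at $\alpha=(1+\beta)/2$.

## 4 Conclusion

Up to a subpolynomial factor in the budget, an $\ell_0$ adversary facing a Gaussian mixture with common covariance has the power to shift the means by elements of $\mathcal M_k$, and no more. Repair into convex sets is an optimal defense.

Three questions remain. The first is whether the factor in Theorem 2 can be made polylogarithmic; Example 2 shows that it cannot be constant. The second is which covariances admit an optimal classifier that runs in polynomial time. The third is what happens when the covariance depends on the class.

## Appendix A: Proof of Lemma 1

Let $B$ be the closed ball of radius $\sqrt{de^b}$. A subgaussian $Z$ has $\mathbb E\|Z\|^2\le d$, so $\mathbb P(Z\notin B)\le e^{-b}$. If the compact set $T'=T\cap B$ is empty, take $K=B$.

Let $\mathcal F$ be the convex hull of the functions $z\mapsto e^{-\|\lambda\|^2/2}\cosh\langle\lambda,z\rangle$. Each $f\in\mathcal F$ is even, convex and nonnegative, and $\mathbb Ef(Z)\le1$ for subgaussian $Z$. If some $f\in\mathcal F$ exceeds $e^b$ everywhere on $T'$, then $K=B\cap\{f\le e^b\}$ works, by Markov's inequality.

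Otherwise $\mathcal F$ misses the open convex set $\{g\in C(T'):\min g>e^b\}$. A separating functional is bounded below on this set, and is therefore positive. Normalizing it gives a random vector $X\in T'$ with
$$\mathbb E\cosh\langle\lambda,X\rangle\le e^{b+\|\lambda\|^2/2}\qquad\text{for all }\lambda.$$
For a unit vector $e$, average this over $\lambda=ge/\sqrt2$ with $g\sim\mathcal N(0,1)$. The result is $\mathbb E\exp(\langle e,X\rangle^2/4)\le\sqrt2\exp(b)$. By Jensen's inequality,
$$\mathbb E\exp\big(\langle e,X\rangle^2/(8b)\big)\le2^{1/4}\exp(1/2)<2,$$
contrary to the hypothesis. ∎

## Appendix B: Proof of the Upper Bound (Theorem 1 and Proposition 1)

Fix $s\ge1$. For $a\in\mathbb R^d$ and an integer $n\ge1$, define
$$D_n(a)=\{\mathbb EX:\ \|a-X\|_0\le2kn\text{ almost surely},\ \|X\|_{\psi_2}\le sn\}.$$
This set is convex, because both constraints are preserved by mixtures of laws. It increases with $n$, its elements have norm at most $sn$, and
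$$D_n(-a)=-D_n(a),\qquad D_n(a)+D_{n'}(a')\subseteq D_{n+n'}(a+a').\tag{3}$$

There is a universal $C_0$ such that $\|X\|_{\psi_2}\le t$ implies $\mathbb Ee^{\langle\lambda,X-\mathbb EX\rangle}\le e^{C_0t^2\|\lambda\|^2/2}$ [Ver18, Proposition 2.5.2 and Lemma 2.6.8]. Averaging $\lceil C_0s^2n^2\rceil$ independent copies of $a-X$ therefore gives
$$a-D_n(a)\subseteq\mathcal M_{2kn\lceil C_0s^2n^2\rceil}.\tag{4}$$

**Proof of Proposition 1.** Take $b=\log(2/\varepsilon)$ and $s=\sqrt{8b}$. By (4), the convex set $D_1(\mu)$ is at distance greater than $r$ from the origin. So some unit vector $w$ has $\langle w,a\rangle>r$ for all $a\in D_1(\mu)$; if the set is empty, any $w$ will do. Hence Lemma 1 applies to
$$T=\{z:\ \|\mu-z\|_0\le2k,\ \langle w,z\rangle\le r\}.$$
With the resulting $K$, let $C_+=\mu+\{z\in K:\langle w,z\rangle\ge-r\}$.

If $\mu+z\in C_+$ were $2k$-sparse, then $-z$ would lie in $K\cap T$, which is empty. If $x\in C_+$ and $x'\in-C_+$, then $(x-x')/2\in C_+$, which proves separation. The error bounds follow from Lemma 1 and the tails of $\langle w,G\rangle$ and $\langle w,Z\rangle$. ∎

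**Proof of Theorem 1.** We prove the bound with $5\varepsilon$ in place of $\varepsilon$, which suffices after rescaling. Set
$$b=\log\frac{2N^2}\varepsilon,\qquad s=2\sqrt{8b},\qquad\rho=\Big\lceil\frac{2\log N}\varepsilon\Big\rceil,$$
$$\Delta=\frac{\varepsilon^2}{1+\log N},\qquad R=5s\rho,\qquad\delta=\Big(\frac\Delta{2R}\Big)^2.$$

*Step 1: clusters.* Join classes $i$ and $j$ by an edge if $D_1(\mu_i-\mu_j)\ne\emptyset$. We use ball growing [Awe85]. Take a remaining vertex $c$ of largest prior, and let $B_t$ be the ball of radius $t$ about $c$ in the remaining graph. Since $\pi(B_t)\le N\pi_c$, some $t\le\rho$ has $\pi(B_{t+1})\le(1+\varepsilon)\pi(B_t)$. Declare $B_t$ a cluster with center $c$, discard $B_{t+1}\setminus B_t$, remove $B_{t+1}$ from the graph, and repeat.

The discarded classes have total prior at most $\varepsilon$, and no edge joins two clusters. Write $c(i)$ for the center of the cluster of $i$. By (3), $D_\rho(\mu_i-\mu_{c(i)})$ is nonempty.

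*Step 2: filtered means.* For a clustered class $i$ and $n\ge\rho$, let
$$f_i(n)=\inf\{\|u\|^2:\ u\in D_n(\mu_i-\mu_{c(i)})\}.$$
This is nonincreasing in $n$ and lies in $[0,s^2\rho^2]$. So there is an $n$ with $\rho\le n\le\rho+\lceil s^2\rho^2/(\varepsilon\delta)\rceil$ such that
$$\sum_i\pi_i\big(f_i(n)-f_i(n+1)\big)\le\varepsilon\delta.$$
Let $F$ consist of the clustered classes with $f_i(n)-f_i(n+1)<\delta$. Then $\pi(F)\ge1-2\varepsilon$.

For $i\in F$, choose $u_i\in D_n(\mu_i-\mu_{c(i)})$ with $\|u_i\|^2\le f_i(n+1)+\delta$, and set $\mu_i'=\mu_{c(i)}+u_i$. Note that $\|u_i\|\le2s\rho$. For $i\notin F$, set $\mu_i'=\mu_i$. Both $n$ and $s$ are bounded by fixed powers of $\Lambda$, so (4) gives $m_i=\mu_i-\mu_i'\in\mathcal M_{\Lambda^Ck}$.

*Step 3: the optimality condition.* Fix distinct $i,j\in F$ and put $w=\mu_i'-\mu_j'$. We claim that
$$\langle w,a\rangle\ge\|w\|^2-\Delta\qquad\text{for all }a\in D_1(\mu_i-\mu_j).\tag{5}$$
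If such an $a$ exists, then $i$ and $j$ have the same center $c$, and $w=u_i-u_j$. Let $v=a-w$, so that $\|v\|\le R$. By (3), both $u_i$ and $u_i+v=u_j+a$ lie in the convex set $D_{n+1}(\mu_i-\mu_c)$. Hence
$$\|u_i+tv\|^2\ge\|u_i\|^2-\delta\qquad(0\le t\le1).$$
Taking $t=\sqrt\delta/R$ gives $\langle u_i,v\rangle\ge-R\sqrt\delta=-\Delta/2$. Exchanging $i$ and $j$ gives $\langle u_j,-v\rangle\ge-\Delta/2$. The sum of these two inequalities is (5).

*Step 4: separation.* With $i,j,w$ as above, let
$$T_{ij}=\{z:\ \|\mu_i-\mu_j-2z\|_0\le2k,\ \langle w,2z\rangle\le\|w\|^2-2\Delta\}.$$
If a random vector $X\in T_{ij}$ had $\|X\|_{\psi_2}\le\sqrt{8b}$, then $a=2\mathbb EX$ would violate (5). Apply Lemma 1 to each $T_{ij}$, and let $K$ be the intersection of the resulting sets. (If there are no pairs, apply it to the empty set.) Then $\mathbb P(G\notin K)\le2N^2e^{-b}=\varepsilon$.

Suppose $\mu_i+z\in C_i$ and $\mu_j+z'\in C_j$ differ in at most $2k$ coordinates. By (2),
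$$\langle w,z\rangle+\tfrac12\|w\|^2\ge\theta_j-\theta_i+\Delta,\qquad-\langle w,z'\rangle+\tfrac12\|w\|^2\ge\theta_i-\theta_j+\Delta.$$
Adding these shows that $(z'-z)/2\in T_{ij}$. This point also lies in $K$, a contradiction. So the sets $C_i$ are $k$-separated for every choice of offsets.

*Step 5: offsets.* We perturb the log-priors by exponential variables, as in [KV05]. Let $\beta=\varepsilon/(1+\log N)$ and $\theta_i=\log\pi_i+\beta E_i$, where the $E_i$ are independent standard exponentials. Let $p_i$ be $\pi_i$ times the density of $\mathcal N(\mu_i',\Sigma)$. Say that $i$ *wins* at $x$ if $\log p_i(x)+\beta E_i$ exceeds the corresponding score of every other class by at least $\Delta$. This is equivalent to $x-\mu_i'\in H_i$.

Fix $x$. For every real $t$ we have $\mathbb P(E_i\ge t+\Delta/\beta)\ge e^{-\varepsilon}\mathbb P(E_i\ge t)$. Conditioning on the other exponentials and summing over $i$ shows that some class wins with probability at least $1-\varepsilon$. A winner $i$ satisfies
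$$p_i(x)\ge\big(1-\beta\max_jE_j\big)\max_jp_j(x),$$
and $\beta\,\mathbb E\max_jE_j\le\varepsilon$. Therefore
$$\mathbb E\sum_ip_i(x)\mathbf 1[i\text{ wins at }x]\ge(1-2\varepsilon)\max_jp_j(x).$$
Integrating over $x$, we find offsets with $\sum_i\pi_i\mathbb P(G\notin H_i)\le\mathrm{Bayes}(\mu_1',\dots,\mu_N')+2\varepsilon$. The classes outside $F$ add at most $2\varepsilon$ to the error, and the event $G\notin K$ adds at most $\varepsilon$. ∎

## Appendix C: Proof of the Lower Bound (Theorem 2)

Derivatives are taken in an orthonormal basis for $\langle\cdot,\cdot\rangle$, and tensors carry the Hilbert–Schmidt norm. Unless a coupling is specified, $G$ and its copies $G_i$ are independent of all other variables.

Fix $\sigma\ge1$. Call a finitely supported random vector $X$ *regular* if $Y=X+\sigma G$ satisfies the Poincaré inequality
$$\operatorname{Var}f(Y)\le2\sigma^2\,\mathbb E\|\nabla f(Y)\|^2\tag{6}$$
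for all smooth $f$ whose derivatives have polynomial growth. Regularity is invariant under translation.

### C.1 Decomposition into regular pieces

Decompositions with small mutual information and well-behaved pieces appear in [Aus18, Eld18, EM21]. The proof below uses the relation between convex envelopes and maximal correlation from [AG76, AGKN13]. For the relation between maximal correlation and Poincaré inequalities, see [KO24].

**Lemma 2.** *For every finitely supported $X$ there is a finite-valued random variable $\Xi$ such that $I(X;\Xi)\le\operatorname{Var}X/\sigma^2$ and every conditional law of $X$ given $\Xi$ is regular.*

*Proof.* Let $Y=X+\sigma G$. For a law $\nu$ on the support of $X$, put
$$\Gamma(\nu)=I_\nu(X;Y)-\tfrac12H(\nu),$$
where $H$ is Shannon entropy. This function is continuous on a simplex, so the convex hull of its graph is compact. Thus some finite mixture representation $\sum_\xi p_\xi\nu_\xi$ of the law of $X$, with all $p_\xi>0$, minimizes $\sum_\xi p_\xi\Gamma(\nu_\xi)$. Let $\Xi$ be the index of this mixture.

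By the chain rule, conditioning on a finite-valued variable $S$ changes the average of $\Gamma$ by
$$\tfrac12I(S;X)-I(S;Y).\tag{7}$$
For $S=\Xi$ this is nonpositive. Therefore
$$I(X;\Xi)\le2I(Y;\Xi)\le2I(X;Y)\le\operatorname{Var}X/\sigma^2.$$

Now work under one of the laws $\nu_\xi$. By minimality, (7) is nonnegative for every $S$. Given a function $g$ with $\mathbb Eg(X)=0$ and a small $t$, take $S\in\{\pm1\}$ with $\mathbb E[S\mid X]=tg(X)$. Since $g$ is bounded,
$$I(S;X)=\tfrac{t^2}2\,\mathbb Eg^2+O(t^4),\qquad I(S;Y)=\tfrac{t^2}2\,\mathbb E\big(\mathbb E[g\mid Y]\big)^2+O(t^4).$$
Hence $\operatorname{Var}\mathbb E[g(X)\mid Y]\le\frac12\operatorname{Var}g(X)$ for all $g$. The adjoint conditional expectation has the same norm on centered functions, so $\operatorname{Var}\mathbb E[f(Y)\mid X]\le\frac12\operatorname{Var}f(Y)$. The Gaussian Poincaré inequality now gives
$$\operatorname{Var}f(Y)=\mathbb E\operatorname{Var}(f(Y)\mid X)+\operatorname{Var}\mathbb E[f(Y)\mid X]\le\sigma^2\mathbb E\|\nabla f(Y)\|^2+\tfrac12\operatorname{Var}f(Y),$$
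which is (6). ∎

### C.2 Cancelling the fluctuations of a regular piece

Fix an even integer $M\ge2$, and put
$$s_0=\frac1{20M^2},\qquad J=\lceil6\sigma\sqrt M\rceil,\qquad\tau=\frac1J.$$

**Lemma 3.** *There are smooth functions $t_1,\dots,t_M:[-s_0,s_0]\to[-1,1]$ such that $|\dot t_i|\le2$, $\sum_it_i(s)=s$, and $\sum_i\dot t_i\,t_i^{\,j}=0$ for $1\le j<M$.*

*Proof.* Write $M=2n$, index the coordinates by $i\in\{\pm1,\dots,\pm n\}$, and let $a_i=i/M$. Consider the Lagrange weights
$$L_i(t)=\prod_{l\ne i}\frac{t_l}{t_l-t_i}.$$
We have $|L_i(a)|=(n!)^2/\big((n-i)!\,(n+i)!\big)\le1$. On the cube $\max_i|t_i-a_i|\le1/(10M^2)$, each factor grows in absolute value by at most the ratio $(1+\frac1{10M})/(1-\frac1{5M})$. So $|L_i(t)|\le\frac54e^{1/10}<2$ there.

The solution of $\dot t_i=L_i(t)$ with $t(0)=a$ therefore stays in the cube for $|s|\le s_0$. Lagrange interpolation gives $\sum_iL_i(t)p(t_i)=p(0)$ for every polynomial $p$ of degree less than $M$. Together with $\sum_ia_i=0$, this proves the identities. ∎

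The next proof iterates the Poincaré inequality, as is done for higher-order Stein kernels in [Fat18] and for adjusted polynomials in [LL22].

**Lemma 4.** *Let $U$ be regular and centered, with independent copies $U_1,\dots,U_M$. Let $P_s=G+\tau\sum_it_i(s)U_i$. For $|s|\le s_0$, the laws of $P_s$ and $P_0$ are within total variation distance $2^{-M}\sqrt{\operatorname{Var}U}$.*

*Proof.* Let $Y=U+\sigma G$. We first show that there are linear functionals $c_1,\dots,c_{M-1}$, depending only on $\sigma$, $M$ and the law of $U$, such that
$$\Big|\mathbb E\langle U,H(Y)\rangle-\sum_{j=1}^{M-1}c_j\big(\mathbb E\nabla^jH(Y)\big)\Big|\le\sqrt{\operatorname{Var}U}\,(\sqrt2\sigma)^M\sup\|\nabla^MH\|\tag{8}$$
for every smooth vector field $H$ with bounded derivatives.

There is a unique polynomial vector field $p$ of degree less than $M$ with $\mathbb E\nabla^jp(Y)=\mathbb E\nabla^jH(Y)$ for $0\le j<M$. Indeed, these equations determine the homogeneous parts of $p$ one at a time, from the top degree down. Every entry of $\nabla^j(H-p)(Y)$ with $j<M$ is centered, and $\nabla^Mp=0$. Applying (6) entrywise $M$ times gives
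$$\mathbb E\|(H-p)(Y)\|^2\le(2\sigma^2)^M\,\mathbb E\|\nabla^MH(Y)\|^2.$$
The quantity $\mathbb E\langle U,p(Y)\rangle$ is linear in the tensors $\mathbb E\nabla^jH(Y)$, $0\le j<M$. The tensor with $j=0$ affects only the constant term of $p$, and so contributes nothing because $\mathbb EU=0$. Cauchy–Schwarz now yields (8).

Put $Y_i=U_i+\sigma G_i$ and $W_s=\tau\sum_it_i(s)Y_i$. By Lemma 3, the number $v=1-\sigma^2\tau^2\sum_it_i(s)^2$ does not depend on $s$, and $v\ge1/2$. For a Borel set $E$, let $f(x)=\mathbb P(x+\sqrt v\,G\in E)$. Then $\mathbb P(P_s\in E)=\mathbb Ef(W_s)$. Parseval's identity for Hermite polynomials gives $\sum_jv^j\|\nabla^jf(x)\|^2/j!\le1$, so
$$\sup\|\nabla^jf\|\le\sqrt{2^jj!}.\tag{9}$$

Differentiating in $s$,
$$\frac d{ds}\mathbb Ef(W_s)=\tau\sum_i\dot t_i\,\mathbb E\langle U_i+\sigma G_i,\nabla f(W_s)\rangle.$$
By Gaussian integration by parts, the terms containing $G_i$ sum to
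$$\sigma^2\tau^2\Big(\sum_i\dot t_it_i\Big)\mathbb E\operatorname{tr}\nabla^2f(W_s)=0.$$
For the term containing $U_i$, apply (8) to
$$H_i(y)=\mathbb E\nabla f\Big(\tau t_iy+\tau\sum_{l\ne i}t_lY_l\Big).$$
We have $\mathbb E\nabla^jH_i(Y_i)=(\tau t_i)^j\,\mathbb E\nabla^{j+1}f(W_s)$, and the last expectation does not depend on $i$. Since $\sum_i\dot t_it_i^{\,j}=0$, all the terms involving $c_j$ cancel.

Only the remainders in (8) are left. By (9) and $(M+1)!\le(2M)^M$,
$$\Big|\frac d{ds}\mathbb Ef(W_s)\Big|\le2\sqrt2\,M\tau\,\big(2\sigma\tau\sqrt{2M}\big)^M\sqrt{\operatorname{Var}U}\le3M\,2^{-M}\sqrt{\operatorname{Var}U}.$$
Integrating over an interval of length at most $s_0$ completes the proof. ∎

### C.3 Building the coupling

Let $\mathsf d_q(X,X')$ be the infimum of $\mathbb P(\|X-X'\|_0>q)$ over all couplings of the two laws. Then $\mathsf d_0$ is total variation distance. Each $\mathsf d_q$ is invariant under a common translation and convex under mixtures. Gluing couplings gives
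$$\mathsf d_{q+q'}(X,X'')\le\mathsf d_q(X,X')+\mathsf d_{q'}(X',X'').$$
Define
$$e_q(u)=\mathsf d_q(G,G+u),\qquad\bar e_q(u)=\sup_{|t|\le\tau}e_q(tu).$$
It follows that
$$e_{q+q'}(u+u')\le e_q(u)+e_{q'}(u'),\qquad e_0(u)\le\|u\|,\qquad\bar e_q(u)=0\ \text{ if }\|u\|_0\le q.\tag{10}$$

**Lemma 5.** *Let $A=40M^3$. If $X$ is regular, then*
$$\bar e_{Aq}(\mathbb EX)\le A\Big(\mathbb E\,\bar e_q(X)+2^{-M}\sqrt{\operatorname{Var}X}\Big).$$

*Proof.* Let $R_s=G+\tau\sum_it_i(s)X_i$, where the $X_i$ are independent copies of $X$. Conditioning on the $X_i$ and using (10) gives
$$\mathsf d_{Mq}(G,R_s)\le M\,\mathbb E\bar e_q(X).$$
With $U=X-\mathbb EX$ in Lemma 4, we have $R_s=P_s+\tau s\,\mathbb EX$ and $R_0=P_0$. Apply the gluing inequality along the chain
$$G,\qquad R_s=P_s+\tau s\,\mathbb EX,\qquad R_0+\tau s\,\mathbb EX,\qquad G+\tau s\,\mathbb EX.$$
The middle link is bounded by Lemma 4. For $|s|\le s_0$ we obtain
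$$e_{2Mq}(\tau s\,\mathbb EX)\le2M\,\mathbb E\bar e_q(X)+2^{-M}\sqrt{\operatorname{Var}X}.$$
Every shift $t\,\mathbb EX$ with $|t|\le\tau$ is a sum of $20M^2$ shifts of this form, so (10) finishes the proof. ∎

**Proof of Theorem 2.** We may assume $k\le d$. Let $V$ witness $m\in\mathcal M_k$, and let $X_0=\mathbb E[V\mid\operatorname{supp}V]$. Then $X_0$ is finitely supported and $k$-sparse, and $X_0-m$ is subgaussian by Jensen's inequality.

*The initial variance.* The vector $X_0-m$ lies in a union of at most $d^k$ subspaces, each of dimension at most $k+1$. If $\Pi$ is the orthogonal projection onto one of them, then
$$\mathbb Ee^{\|\Pi(X_0-m)\|^2/4}=\mathbb Ee^{\langle\Pi G,X_0-m\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi G\|^2/4}\le2^{(k+1)/2}.$$
Summing over the subspaces and using Jensen's inequality gives
$$h:=\operatorname{Var}X_0\le4k\log(2d).$$

*The recursion.* Given $X_j$, take $\Xi_j$ from Lemma 2 and put $X_{j+1}=\mathbb E[X_j\mid\Xi_j]$. Each $X_j$ is finitely supported, and each $X_j-m$ is subgaussian. Let $\nu$ be the law of $X_j$. For any law $\nu'\ll\nu$ with mean $m'$, the Gibbs variational inequality gives
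$$\langle\lambda,m'-m\rangle\le D(\nu'\|\nu)+\|\lambda\|^2/2.$$
Taking $\lambda=m'-m$ yields $\|m'-m\|^2\le2D(\nu'\|\nu)$. Averaging over the conditional laws given $\Xi_j$,
$$\operatorname{Var}X_{j+1}\le2I(X_j;\Xi_j)\le\frac2{\sigma^2}\operatorname{Var}X_j.\tag{11}$$

Let $\eta_j=\mathbb E\,\bar e_{A^jk}(X_j)$, so that $\eta_0=0$. Apply Lemma 5 to each conditional law of $X_j$ and average. Since $\mathbb E\sqrt{\operatorname{Var}(X_j\mid\Xi_j)}\le\sqrt h$, we get
$$\eta_{j+1}\le A\big(\eta_j+2^{-M}\sqrt h\big).$$
Hence $\eta_L\le LA^L2^{-M}\sqrt h$ for every $L\ge1$.

For each value of $X_L$, write $m=J\cdot\tau X_L+(m-X_L)$. Applying (10), averaging, and using (11), we obtain
$$e_{JA^Lk}(m)\le\Big(JLA^L2^{-M}+(\sqrt2/\sigma)^L\Big)\sqrt h.\tag{12}$$

*The parameters.* Let $\ell=\log(20k\log(2d)/\eta)\ge3$ and $\gamma=\sqrt{\ell\log\ell}\le\ell$. For a constant $C_1\ge3$, choose
$$\sigma=\sqrt2\,e^\gamma,\qquad L=\lceil\ell/\gamma\rceil,\qquad M=2\lceil C_1\ell\rceil.$$
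Then $(\sqrt2/\sigma)^L\le e^{-\ell}$. Also $L\log\ell\le2\gamma$, so $\log(JLA^L)\le C\gamma\log C_1$, with $C$ independent of $C_1$. Since $2^{-M}\le e^{-C_1\ell}$, a sufficiently large universal $C_1$ makes $JLA^L2^{-M}\le e^{-\ell}$.

The right side of (12) is then at most $2e^{-\ell}\sqrt h<\eta$. The number of coordinates changed is at most
$$JA^Lk\le k\,e^{C'\gamma}=k\,\omega\big(k\log(2d)/\eta\big)^{C'}.$$
By the definition of $e_q$, the required coupling exists. ∎
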